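# Tight Regret Bounds for Learning the Utilitarian-Optimal Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching platforms often have to learn the preferences of both sides from the rewards of the matches they make. Hosseini and Zhang (2024) studied how to learn the stable matching of largest total utility in this setting. With $N$ participants on each side and horizon $T$, their regret is $O(N^2\log T\log\log T+N^3\log T)$, plus a term that is doubly exponential in the inverse gaps. We determine the optimal rate. Let $\Delta$ be the minimum preference gap, and let $\delta$ be the welfare gap between the two best stable matchings. We give a polynomial-time algorithm with regret $O((N/\Delta^2+N^2/\delta)\log T)$, plus a polynomial term independent of $T$. It plays the target matching in all but logarithmically many rounds, and a lower bound matches its rate in $N$, $\Delta$, $\delta$ and $T$ simultaneously. The first term is $N$ times smaller than the bound obtained by learning all rankings first. The saving comes from a structural result on the blocking pairs of nearly efficient matchings.

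## 1 Introduction

Two-sided markets assign workers to firms, students to schools and riders to drivers. An assignment is *stable* if no two participants would rather be matched with each other (Gale and Shapley, 1962). A market can have many stable matchings, and the best one for either side is the worst for the other. A platform serving both sides may therefore aim for the *utilitarian-optimal* stable matching, which maximizes the sum of all utilities.

When utilities must be learned from noisy rewards, this target poses two statistical problems. Rankings decide which matchings are stable, and cardinal values decide which of them is best. The following example shows why the first problem is costly.

**Example 1.** Take two agents and two arms, with utilities in parentheses:

$$
\begin{aligned}
a_1&: b_1\,(0.75)\succ b_2\,(0.75-\Delta) &\qquad b_1&: a_1\,(0.75)\succ a_2\,(0)\\
a_2&: b_2\,(0.75)\succ b_1\,(0) & b_2&: a_1\,(0.75+\Delta)\succ a_2\,(0.75).
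\end{aligned}
$$

The only stable matching is $\{(a_1,b_1),(a_2,b_2)\}$, with welfare $3$. The other matching has welfare $1.5$, but it would be the only stable one if $a_1$ valued $b_2$ at $0.75+\Delta$. To exclude this possibility, the platform must play the inferior matching about $\log T/\Delta^2$ times.

A market of size $N$ can contain order $N^2$ close comparisons, each capable of changing the set of stable matchings. Paying for all of them gives regret of order $N^2\log T/\Delta^2$. We show that it suffices to pay for the equivalent of $O(N)$ of them.

**Our contributions.** Theorem 1 of Hosseini and Zhang (2024) bounds the utilitarian regret by

$$
O\big(N^2\log T\log\log T+N^3\log T+N2^{l_1}\big),\qquad l_1=\max\{e^{2/(c_1\beta^2)},\,l_0\},\tag{1}
$$

where $\beta=\min\{\delta/(4N),\Delta/2\}$ and $c_1,l_0$ are constants. For the same regret we prove the bound

$$
O\Big(\Big(\frac N{\Delta^2}+\frac{N^2}{\delta}\Big)\log T\Big)+\mathrm{poly}(N,1/\Delta,1/\delta).
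$$

This improves (1) at every horizon (Remark 1), and the algorithm does not need to know the gaps. If stability costs at least $\min\{\delta,1/N\}$ in welfare, the regret is bounded above independently of $T$.

The regret in (1) gives credit for rounds in which an unstable matching has more welfare than the target. Our algorithm uses this credit when it is available, so we also study three measures that give none. Theorem 3 shows that each coefficient below is optimal up to an absolute constant, in the worst case over markets with the given gaps. For the second row, the lower bound assumes $\delta\le N^{-4}$.

| Measure | Coefficient of $\log T$ | Upper bound |
|---|---|---|
| Utilitarian regret | $N/\Delta^2+N^2/\delta$ | Theorem 1 |
| Regret counting losses only | $N^2/\Delta^2+N^2/\delta$ | Theorems 1 and 2 |
| Rounds not playing the target | $N/\Delta^2+N^2/\delta^2$ | Theorem 2 |
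| Unstable rounds | $N/\Delta^2$ | Theorem 2 |

The main difficulty arises when the target is nearly efficient, so that there is almost no credit to collect. There may then be exponentially many nearly efficient rivals, and each must be shown to be unstable. Lemmas 3 and 4 show that a weighted family of matchings with total loss $O(N)$ covers the blocking pairs needed for this.

### 1.1 Related Work

Bandit learning in matching markets goes back to Das and Kamenica (2005) and Liu et al. (2020). For the agent-optimal stable matching in a balanced market, Kong and Li (2023) obtained regret $O(N\log T/\Delta^2)$ *per agent*. Kong et al. (2024) improved the dependence on the number of arms in unbalanced markets. Sankararaman et al. (2021) proved a lower bound whose idea we reuse in our first hard market, and Xu et al. (2026) studied exact regret trade-offs under serial dictatorship. Cen and Shah (2022) considered welfare in markets with transfers.

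When both sides are uncertain, Basu (2025) and Liu et al. (2026) learn some stable matching, and Athanasopoulos et al. (2026) learn the agent-optimal one. These works avoid resolving irrelevant comparisons, but their targets depend only on rankings. For the utilitarian target we know of no published improvement on (1).

A natural baseline is to learn all rankings and then run a combinatorial semi-bandit algorithm on the stable matchings (Kveton et al., 2015; Degenne and Perchet, 2016; Wagenmaker et al., 2021). Its first stage can already cost order $N^2\log T/\Delta^2$. Theorem 2 is essentially this baseline, and we include it because Theorem 3 shows what it optimizes. Theorem 1 goes beyond it.

Several of our tools are classical. Our certificates are feasible solutions of the program of Graves and Lai (1997). Guessing an answer and then verifying it follows Karnin (2016) and Dong and Ma (2023). Lemma 1 is an experimental design in the spirit of Wagenmaker et al. (2021), computed with the potential of Rosenthal (1973). Lemmas 3 and 4 combine assignment prices (Shapley and Shubik, 1971), uncrossing (Edmonds and Giles, 1977) and the interval rounding of Teo and Sethuraman (1998). The new step is to shift the rounding intervals by the prices, which turns a chain of *unstable* matchings into stable ones.

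## 2 Preliminary

**Problem setup.** There are $N\ge2$ agents and $N$ arms. A *profile* $\mu$ assigns to each pair $e=(a,b)$ the vector $\mu_e=(\mu_{a,b},\mu_{b,a})\in[0,1]^2$ of the agent's and the arm's utilities. We write $|\cdot|$ for the Euclidean norm. Matchings are perfect and are viewed as sets of pairs. The welfare of a matching is

$$R_\mu(m)=\sum_{(a,b)\in m}(\mu_{a,b}+\mu_{b,a}).$$

A *sweep* is a list of $N$ matchings that contains every pair once. We drop the profile from the notation when it is clear.

**Stable matching.** A pair *blocks* $m$ if both of its members strictly prefer each other to their partners in $m$. Let $B(m)$ be the set of blocking pairs, and let $\mathcal M$ be the set of stable matchings, those with $B(m)=\emptyset$. A profile is *regular* if preferences are strict and $R$ has a unique maximizer $m^*$ on $\mathcal M$. The bound (1) also requires this. For a regular profile we use three parameters:

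- $\Delta$ is the smallest difference between two utilities of the same participant.
- $\delta$ is the minimum of $1$ and of $R(m^*)-R(m)$ over $m\in\mathcal M\setminus\{m^*\}$.
- $P=\max_mR(m)-R(m^*)$ is the welfare cost of stability.

We put
$$\Lambda=\frac N{\Delta^2}+\frac{N^2}\delta,\qquad \Lambda^+=\frac{N^2}{\Delta^2}+\frac{N^2}\delta .$$
Since $\Delta\le1/(N-1)$, we have $N^3\le4N/\Delta^2\le 4\Lambda$. In particular, capping $\delta$ at $1$ does not affect the order of our bounds.

We use the following standard facts (Irving et al., 1987; Gusfield and Irving, 1989; Rothblum, 1992). Any linear function can be maximized over $\mathcal M$ in polynomial time. For a set $H$ of pairs, let $\mathcal L_H$ consist of the matchings inside $H$ that no pair of $H$ blocks. Given $m,m'\in\mathcal L_H$, assigning each agent the worse of its two partners yields a matching $m\vee m'\in\mathcal L_H$, in which each arm has the better of its two partners. The opposite choice yields $m\wedge m'\in\mathcal L_H$. We write $m\le m'$ if $m'=m\vee m'$.

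The join and meet together use the same pairs as $m$ and $m'$, so
$$R(m\vee m')+R(m\wedge m')=R(m)+R(m').\tag{2}$$
For every pair $e$ we also have
$$\mathbf 1[e\in B(m\vee m')]+\mathbf 1[e\in B(m\wedge m')]\le\mathbf 1[e\in B(m)]+\mathbf 1[e\in B(m')].\tag{3}$$
Indeed, blocking is the product of an indicator for the agent and an indicator for the arm. The join takes the larger value of the first and the smaller value of the second, and the meet does the reverse. Thus (3) is the rearrangement inequality.

**Rewards and bandits.** In round $t$ the platform plays a matching $m_t$ and observes a reward for each participant, whose mean is that participant's utility. The noise terms $\xi$ are independent and satisfy $\mathbb Ee^{\theta\xi}\le e^{\theta^2/2}$. Remark 2 allows dependence within a round. Allowing collisions would not help: the platform could instead complete the successful pairs to a matching and ignore the extra observations. We measure

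$$
\begin{aligned}
Reg(T)&=\mathbb E\sum_{t\le T}\big(R(m^*)-R(m_t)\big), & M(T)&=\sum_{t\le T}\Pr(m_t\ne m^*),\\
Reg^+(T)&=\mathbb E\sum_{t\le T}\big(R(m^*)-R(m_t)\big)_+, & U(T)&=\sum_{t\le T}\Pr(m_t\notin\mathcal M).
\end{aligned}
$$

The quantity bounded in (1) is $Reg(T)$.

## 3 Learning the Utilitarian-Optimal Stable Matching

Section 3.1 takes a known profile and constructs a cheap experiment that confirms its optimal stable matching. Section 3.2 applies this construction to estimated profiles, and Section 3.3 bounds the regret.

### 3.1 Certifying a Utilitarian-Optimal Stable Matching

Fix a regular profile $\nu$. All quantities in this subsection refer to $\nu$ unless marked otherwise.

**Definition 1 (Certifying Plan).** A *plan* $\Pi$ is a finite list of matchings in which each pair $e$ occurs $r_e\ge1$ times. Put $\|\xi\|_\Pi^2=\sum_er_e|\xi_e|^2$. The plan *certifies* $\nu$ if every regular profile $\lambda$ with $\|\lambda-\nu\|_\Pi<1$ satisfies $m^*(\lambda)=m^*(\nu)$. Its cost is
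$$\operatorname{cost}(\Pi)=\sum_{m\in\Pi}\big(R(m^*)-R(m)\big),$$
and $\operatorname{cost}^+(\Pi)$ is the sum of the positive terms.

The first lemma handles welfare comparisons. Its proof is in Appendix A.

**Lemma 1.** *Let $\mathcal F$ be either $\mathcal M$ or the set of all matchings. Let $G_{\mathcal F}(m)=\max_{\mathcal F}R-R(m)$ and $0<h\le1$. There is a list $W(\mathcal F,h)$ of at most $128N^2/h^2$ members of $\mathcal F$, whose values $G_{\mathcal F}$ sum to at most $128N^2/h$, with the following property. If $\Pi$ contains this list and an additional sweep, and $\|\lambda-\nu\|_\Pi<1$, then*
$$|R_\lambda(m)-R_\nu(m)|<\tfrac14\max\{G_{\mathcal F}(m),h\}\qquad\text{for all }m\in\mathcal F.$$

Define the *basic plan* $\Pi_0(\nu)$ to be $\lceil9/\Delta^2\rceil$ sweeps followed by $W(\mathcal M,\delta)$.

**Lemma 2.** *The basic plan certifies $\nu$. It has length $O(N/\Delta^2+N^2/\delta^2)$, it has $O(N/\Delta^2)$ unstable members, and $\operatorname{cost}^+(\Pi_0)=O(\Lambda^+)$.*

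*Proof.* If $\|\lambda-\nu\|_{\Pi_0}<1$, every utility moves by less than $\Delta/3$, so the stable matchings are unchanged. Let $m\neq m^*$ be stable. By Lemma 1, each of $R(m)$ and $R(m^*)$ moves by less than a quarter of their difference. Hence $m^*$ remains optimal. The numerical bounds follow from Lemma 1, since a sweep loses at most $2N^2$. ∎

**Nearly efficient matchings.** Put
$$R^\circ=\max_mR(m),\qquad G(m)=R^\circ-R(m),\qquad g=\tfrac14\min\{\delta,1/N\}.$$
For the next two lemmas, assume $P\le g/2$. Let $H$ be the union of all matchings with $G(m)\le g$, and write $\mathcal L=\mathcal L_H$. Then $m^*\in\mathcal L$, while other members of $\mathcal L$ may be blocked by pairs outside $H$. Let $\mathcal L^+$ and $\mathcal L^-$ consist of the members strictly above and strictly below $m^*$. Note that every stable $m\ne m^*$ has $G(m)\ge\delta$.

A *price system* consists of numbers $u_a,v_b$ with $\sum_au_a+\sum_bv_b=R^\circ$ and
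$$c_e:=u_a+v_b-\nu_{a,b}-\nu_{b,a}\ge0\qquad\text{for every }e=(a,b).$$
Then $G(m)=\sum_{e\in m}c_e$ for every matching, so $c_e\le g$ on $H$.

If $(a,b)$ belongs to a matching of welfare $R^\circ$, then $u_a+v_b\le2$, whereas $u_{a'}+v_b\ge0$ for every agent $a'$. Thus the agents' prices differ by at most $2$. After moving a constant between the two sides, we may assume that they lie in $[0,2]$. Define
$$s_e=u_a-\nu_{a,b},\qquad t_e=\nu_{b,a}-v_b=s_e-c_e .$$
An agent prefers pairs with smaller $s_e$, and an arm prefers pairs with larger $t_e$. On $H$ we have $-2\le t_e\le s_e\le2$.

Along a chain in $\mathcal L$, a *switch* occurs when an agent passes from a pair $e$ in one matching to a different pair $e'$ in the next. Its *width* is
$$s_{e'}-t_e=(s_{e'}-s_e)+c_e>0.$$

**Lemma 3 (Shifted Rounding).** *Fix a price system. Let $m_1<\dots<m_n$ be a chain in $\mathcal L^+$ with weights $q_j>0$. Suppose that $\sum_{j:\,e\in B(m_j)}q_j\le c_e$ for every pair $e$. If $V$ is the total width of all switches, then*
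$$\sum_jq_j\Big(1-\frac{G(m_j)}\delta\Big)\le4+V .$$

*Proof.* Let $Q=\sum_jq_j$. Lay the matchings out in order on $[0,Q)$, giving $m_j$ an interval of length $q_j$. From left to right, agents become weakly worse off and arms become weakly better off. Each pair $e$ used by the chain is therefore present during a single interval $[\alpha_e,\omega_e)$. Define the shifted interval
$$I_e=[\alpha_e+s_e,\ \omega_e+t_e),$$
which may be empty. Its length is at most $\omega_e-\alpha_e$.

Suppose $e$ is used before $e'$ by the same participant. If that participant is an agent, then $t_e\le s_e<s_{e'}$. If it is an arm, then $t_e<t_{e'}\le s_{e'}$. Since $\omega_e\le\alpha_{e'}$, the intervals $I_e$ and $I_{e'}$ are disjoint in both cases.

To a switch from $e$ to $e'$ associate the *hole* $[\omega_e+t_e,\ \alpha_{e'}+s_{e'})$, whose length is the width of the switch. Call $\tau\in[2,Q-2)$ *good* if it lies in no hole. The good points have measure at least $Q-4-V$.

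The shifted intervals and holes of one agent have consecutive endpoints, beginning at a point at most $2$ and ending at a point at least $Q-2$. So a good $\tau$ lies in a shifted interval of every agent. By disjointness,
$$\tilde m_\tau=\{e:\tau\in I_e\}$$
is a perfect matching.

We claim that $\tilde m_\tau$ is stable in the whole market. Suppose that $e=(a,b)$ blocks it, and let $f$ and $f'$ be the pairs of $\tilde m_\tau$ containing $a$ and $b$. Then $s_e<s_f$ and $t_e>t_{f'}$. From $\alpha_f+s_f\le\tau<\omega_{f'}+t_{f'}$ we obtain
$$\omega_{f'}-\alpha_f>s_f-t_{f'}>s_e-t_e=c_e .$$
Throughout $[\alpha_f,\omega_{f'})$ in the original layout, $a$ has $f$ or a worse pair, and $b$ has $f'$ or a worse pair. Thus $e$ blocks matchings of total weight greater than $c_e$, a contradiction.

Some agent is strictly worse off in $m_1$ than in $m^*$, and that agent never has its $m^*$-partner in the chain. Hence $\tilde m_\tau\ne m^*$, and so $G(\tilde m_\tau)\ge\delta$. Integrating over the good points gives
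$$\delta(Q-4-V)\le\int_{\text{good}}G(\tilde m_\tau)\,d\tau\le\sum_ec_e(\omega_e-\alpha_e)=\sum_jq_jG(m_j).$$
Rearranging proves the lemma. ∎

We now turn this inequality into a cheap way of sampling blocking pairs. Given weights $x_m\ge0$ on matchings, write $y_e=\sum_{m\ni e}x_m$ and $y(S)=\sum_{e\in S}y_e$.

**Lemma 4 (Blocking Cover).** *Assume $P\le g/2$. There are weights $x_m\ge0$, supported on at most $N^2$ matchings, such that $\sum_mx_m\le N^2$, $\sum_mx_mG(m)\le20N$, and*
$$y(B(m))\ge\tfrac12\qquad\text{for every }m\in\mathcal L\setminus\{m^*\}\text{ with }G(m)\le g .$$

*Proof.* Consider the linear program, with one variable for every matching,
$$\min_{x\ge0}\ \sum_mx_mG(m)\qquad\text{subject to}\qquad y(B(m))\ge1-G(m)/\delta\quad(m\in\mathcal L^+).\tag{4}$$
It is feasible, because the right-hand side is nonpositive whenever $B(m)$ is empty. The first three steps show that its value is at most $10N$.

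*Step 1: prices from the dual.* A feasible dual solution is a vector $q\ge0$ on $\mathcal L^+$ whose loads $\ell_e=\sum_{m:\,e\in B(m)}q_m$ satisfy
$$\sum_{e\in m'}\ell_e\le G(m')\qquad\text{for every matching }m'.$$
Its objective is $\sum_mq_m(1-G(m)/\delta)$. Fix such a $q$. The assignment problem with weights $\nu_{a,b}+\nu_{b,a}+\ell_{(a,b)}$ has value exactly $R^\circ$. An optimal dual solution of that assignment problem is therefore a price system with $\ell_e\le c_e$ for every $e$. Fix this price system.

*Step 2: uncrossing.* Consider the nonnegative vectors on $\mathcal L^+$ that have the same total mass and objective as $q$, and whose loads are at most $c_e$. They form a nonempty compact set. Replace $q$ by one that maximizes $\sum_mq_m\phi(m)^2$, where $\phi(m)$ is the agents' total utility.

Let $S(m)$ be the nonempty set of agents whose partners in $m$ and $m^*$ differ. Suppose that $m,m'$ in the support of $q$ are incomparable and $S(m)\cap S(m')\ne\emptyset$. Then both $m\wedge m'$ and $m\vee m'$ lie in $\mathcal L^+$. Take a small equal mass from each of $m,m'$ and give it to each of $m\wedge m'$ and $m\vee m'$.

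By (2) the objective is unchanged, and by (3) no load increases. The sum of the two values of $\phi$ is unchanged, but $\phi(m\wedge m')>\max\{\phi(m),\phi(m')\}$. So the sum of squares increases, a contradiction.

Thus two matchings in the support are comparable whenever their sets $S$ intersect. Also, $m\le m'$ implies $S(m)\subseteq S(m')$ on $\mathcal L^+$. Any two of the sets $S(m)$ are therefore nested or disjoint, so there are fewer than $2N$ distinct ones. Partition the support into classes according to $S(m)$. Each class is a chain that satisfies the hypothesis of Lemma 3.

*Step 3: total width.* Fix an agent $a$. It makes no switch in a class with $a\notin S(m)$. All support matchings with $a\in S(m)$ form a single chain, in which each class is a block of consecutive members. So the switches of $a$ in all classes are distinct switches along this one chain.

Their terms $s_{e'}-s_e$ sum to at most $1$, the range of the agent's utilities. Each pair is left at most once, so their terms $c_e$ sum to at most $Ng\le1$. Summing Lemma 3 over the classes bounds the dual objective by $4\cdot2N+2N=10N$. By strong duality, (4) has value at most $10N$.

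*Step 4: both halves of the lattice.* Exchanging agents and arms gives the same bound for $\mathcal L^-$. Hence the program with constraints for all of $\mathcal L^+\cup\mathcal L^-$ has value at most $20N$.

Choose an optimal solution of least total weight. Every matching in its support contains a pair with $y_e\le1$, since otherwise its weight could be lowered without violating a constraint. Consequently,
$$\sum_mx_m\le\sum_{e:\,y_e\le1}y_e\le N^2.$$
The total weight, objective and constraints depend only on $y$. By Birkhoff's theorem, the same $y$ can be obtained from at most $N^2$ matchings.

Finally, let $m\in\mathcal L\setminus\{m^*\}$ have $G(m)\le g$. At least one of $m\vee m^*$ and $m\wedge m^*$ differs from $m^*$; call it $m'$. By (2) and $G\geq 0$, we have $G(m')\le G(m)+P\le\delta/2$. By (3) and $B(m^*)=\emptyset$, we have $B(m')\subseteq B(m)$. Therefore $y(B(m))\ge y(B(m'))\ge1/2$. ∎

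We can now assemble the plan used by the algorithm.

**Lemma 5.** *There is an absolute integer constant $C_0\ge1$ such that every regular $\nu$ has a certifying plan $\Pi(\nu)$ with*
$$|\Pi(\nu)|\le C_0\Lambda^2,\qquad \operatorname{cost}(\Pi(\nu))\le C_0\Lambda,\qquad \operatorname{cost}^+(\Pi(\nu))\le C_0\Lambda^+ .$$
*If $P>g/2$, then $\operatorname{cost}(\Pi(\nu))\le-\Lambda$.*

*Proof.* Suppose first that $P>g/2$. Append to the basic plan $\lceil(\operatorname{cost}^+(\Pi_0)+\Lambda)/P\rceil$ copies of a matching of welfare $R^\circ$. Each copy has cost $-P$, so certification and the cost bounds follow from Lemma 2. The length is $O(\Lambda^2)$, because $\Lambda^+\le N\Lambda$ and $N/P\le8N(N+1/\delta)=O(\Lambda)$.

Now suppose that $P\le g/2$. The plan has four parts.

1. Take one sweep and $W(\mathcal F,g)$, where $\mathcal F$ is the set of all matchings.
2. For each $e\in H$, take $\lceil9/\Delta^2\rceil$ copies of a matching $m\ni e$ with $G(m)\le g$.
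3. For each participant, consider the partner it ranks $k\ge1$ places below its $m^*$-partner, for every possible $k$. Take $\lceil9/(k\Delta)^2\rceil$ copies of the matching obtained from $m^*$ by the single exchange that creates this pair.
4. Take $\lceil9x_m/\Delta^2\rceil$ copies of each matching $m$, with $x$ from Lemma 4.

A matching $m$ loses at most $G(m)\le2N$ relative to $m^*$, and a single exchange loses at most $4$. So the four parts contribute at most
$$2N^2+\frac{128N^2}g,\qquad N^2g\Big\lceil\frac9{\Delta^2}\Big\rceil,\qquad 8N\sum_{k=1}^{N-1}\Big(\frac9{k^2\Delta^2}+1\Big),\qquad\frac{180N}{\Delta^2}+2N^3$$
to $\operatorname{cost}^+$. Each term is $O(\Lambda)$, since $N^3\le4\Lambda$. The length is $O(N^2/g^2+N^2/\Delta^2)=O(\Lambda^2)$.

To prove certification, let $\lambda$ be regular with $\|\lambda-\nu\|_\Pi<1$. By part 2, every utility on $H$ moves by less than $\Delta/3$. In particular, this holds on $m^*$.

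*The matching $m^*$ stays stable.* Let $e\notin m^*$. One member of $e$ ranks the other $k\ge1$ places below its $m^*$-partner, and so by a margin of at least $k\Delta$. By part 3, its utility on $e$ moves by less than $k\Delta/3$. The preference is preserved, and $e$ does not block.

*Matchings with $G(m)>g$ stay worse than $m^*$.* Here $R(m^*)-R(m)=G(m)-P>G(m)/2$. By Lemma 1, each of the two welfare values moves by less than $G(m)/4$.

*All other matchings are unstable.* Suppose that $m\ne m^*$ has $G(m)\le g$ and is stable under $\lambda$. Let $e$ block $m$ under $\nu$. For one member of $e$, a margin of at least $\Delta$ has been reversed. Since $m\subseteq H$, this forces $|\lambda_e-\nu_e|>2\Delta/3$. In particular $e\notin H$, and it follows that $m\in\mathcal L$. Part 4 and Lemma 4 now give
$$\|\lambda-\nu\|_\Pi^2\ge\frac9{\Delta^2}\,y(B(m))\Big(\frac{2\Delta}3\Big)^2\ge2,$$
a contradiction. Hence $m^*(\lambda)=m^*$. ∎

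We enlarge $C_0$ so that $|\Pi_0(\nu)|\le C_0\Lambda^2$ as well. Appendix B explains how to compute both plans.

### 3.2 Utilitarian Explore-Verify-Commit Algorithm

From now on $\mu$ is the unknown regular profile, and unmarked quantities refer to $\mu$. For a horizon $T\ge2$, set
$$L=\lceil36(N^2+2\ln T)\rceil,\quad \epsilon_k=\frac1{8C_0N2^k},\quad p_k=\frac{8^{-k}}{16C_0N},\quad n_k=\Big\lceil\frac8{\epsilon_k^2}\ln\frac{4N^2}{p_k}\Big\rceil .$$

> **Algorithm 1.** For epochs $k=1,2,\dots$, until round $T$:
>
> 1. *Exploration phase.* Play $n_k$ sweeps. Form $\nu$ by rounding each sample mean from this phase to the nearest multiple of $\epsilon_k$ in $[0,1]$.
> 2. *Planning phase.* If $\nu$ is not regular or $\Lambda(\nu)>2^k$, go to the next epoch. Otherwise compute $\Pi=\Pi(\nu)$.
> 3. *Verification phase.* Make $L$ passes through $\Pi$. Let $\bar\mu$ be the sample means from this phase.
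> 4. *Exploitation phase.* If $\|\bar\mu-\nu\|_\Pi\le2/3$, play $m^*(\nu)$ in all remaining rounds.

**Algorithm description.** Uniform exploration is expensive, so its length is chosen independently of $T$. Its only purpose is to suggest a profile. The confidence needed to commit comes from verification, which uses the cheap plan of Lemma 5.

### 3.3 Analysis

Call the estimate $\nu$ of epoch $k$ *accurate* if $\|\nu-\mu\|_\infty\le\epsilon_k$. We first show that a plan built from an accurate estimate behaves well in the true market.

**Lemma 6.** *Let $\nu$ be accurate in epoch $k$, and suppose that one of $\mu,\nu$ is regular with $\Lambda\le2^k$. Then both are regular, they have the same rankings and the same $m^*$, and their gaps agree within a factor of $2$.*

*If the epoch reaches verification, then $\|\mu-\nu\|_\Pi\le1/3$. Moreover, each of $\operatorname{cost}(\Pi)$ and $\operatorname{cost}^+(\Pi)$ changes by at most $\Lambda(\nu)/2$ when evaluated under $\mu$ instead of $\nu$.*

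*Proof.* Both gaps of the profile in the hypothesis are at least $1/\Lambda\ge2^{-k}$. Every utility difference and every welfare difference changes by at most $4N\epsilon_k\le2^{-k-1}$. This proves the first part.

In verification, $|\Pi|\le C_0\Lambda(\nu)^2$ and $\Lambda(\nu)\le2^k$. Hence $\|\mu-\nu\|_\Pi^2\le2N|\Pi|\epsilon_k^2\le1/9$, and each cost changes by at most $4N\epsilon_k|\Pi|\le\Lambda(\nu)/2$. ∎

**Lemma 7 (Error Probability).** *Conditionally on the past, the estimate of epoch $k$ is inaccurate with probability at most $p_k$. Conditionally on the past, a verification phase has $\|\bar\mu-\mu\|_\Pi\ge1/3$ with probability at most $T^{-2}$.*

The proof is in Appendix A. We can now state the main result.

**Theorem 1.** *Let $\mu$ be regular, and put $A=N^4\Lambda^2\log\Lambda$. Algorithm 1 runs in time polynomial in $N$ and $T$, and for every $T\ge2$,*
$$Reg(T)\le C\Big(\frac N{\Delta^2}+\frac{N^2}\delta\Big)\log T+CA,$$
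*where $C$ is an absolute constant. It also satisfies*
$$Reg^+(T)\le C\Lambda^+\log T+CA,\qquad M(T)\le C\Lambda^2\log T+CA .$$
*If $P\ge\min\{\delta,1/N\}$, then $Reg(T)\le CA$ for every $T$.*

*Proof.* For the analysis, let the algorithm continue past round $T$, and count only the first $T$ rounds. These belong to epochs $k\le T$. Let $\mathcal E$ be the event that $\|\bar\mu-\mu\|_\Pi<1/3$ in every verification of those epochs. By Lemma 7, $\Pr(\mathcal E^c)\le1/T$, so the complement contributes at most $2N$ to each measure.

On $\mathcal E$, an accurate estimate that reaches verification passes the test, by Lemma 6 and the triangle inequality. We divide the rounds on $\mathcal E$ into four groups.

*Exploitation.* A passed test gives $\|\mu-\nu\|_\Pi<1$. Since $\Pi$ certifies $\nu$, the algorithm commits to $m^*(\mu)$. These rounds contribute nothing.

*Exploration.* Let $k_0=\lceil\log_2(4\Lambda)\rceil$. By Lemma 6, an accurate estimate in an epoch $k\ge k_0$ is regular and has $\Lambda(\nu)\le4\Lambda\le2^k$. It therefore leads to commitment. So an epoch $k>k_0$ starts only if the previous estimate was inaccurate. As $n_k=O(N^24^k(k+\log N))$, the expected number of exploration rounds is at most
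$$\sum_{k\le k_0}Nn_k+\sum_{k>k_0}p_{k-1}Nn_k=O(N^3\Lambda^2\log\Lambda).$$
They contribute $O(A)$ to each measure.

*Verification of inaccurate estimates.* The expected number of these rounds is at most $\sum_kp_kC_04^kL=L/(16N)$. They contribute at most $L/8$ to each measure.

*Verification of an accurate estimate.* This happens at most once. By Lemmas 5 and 6, each complete pass adds at most $O(\Lambda)$ to $Reg$, at most $O(\Lambda^+)$ to $Reg^+$, and at most $16C_0\Lambda^2$ to $M$. There are at most $L$ complete passes. A pass interrupted by the horizon adds at most $O(N\Lambda^2)$.

Since $L=O(N^2+\log T)$, the three general bounds follow. The running time is established in Appendix B.

Now assume $P\ge\min\{\delta,1/N\}$. Consider an accurate estimate that reaches verification, and put $\eta=\min\{\delta(\nu),1/N\}$. Between $\mu$ and $\nu$, both $P$ and $\delta$ change by at most
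$$4N\epsilon_k\le\frac1{2\Lambda(\nu)}\le\frac{\delta(\nu)}{2N^2}\le\frac\eta4 .$$
Thus $P(\nu)\ge\eta/2>g(\nu)/2$. By Lemmas 5 and 6, each complete pass has regret at most $-\Lambda(\nu)/2\le-2$.

Let $T_1=\sum_{k\le k_0}Nn_k+16C_0\Lambda^2L$, and suppose that $T\ge T_1$. With probability at least $1-1/T-\sum_kp_k\ge1/2$, the event $\mathcal E$ holds and all estimates are accurate. All $L$ passes then finish by round $T$. So complete passes for accurate estimates contribute at most $-L$ in expectation. This cancels the term $L/8$ and leaves $O(A)$.

If instead $T<T_1$, then $T=O(A+\Lambda^2\log T)$, so $\log T=O(\log\Lambda)$. The general bound is then already $O(A)$. ∎

Using the basic plan gives a weaker regret bound, but a better bound on the time spent away from the target.

**Theorem 2.** *With $\Pi_0(\nu)$ in place of $\Pi(\nu)$, Algorithm 1 satisfies $Reg^+(T)=O(\Lambda^+\log T+A)$ and*
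$$M(T)=O\Big(\Big(\frac N{\Delta^2}+\frac{N^2}{\delta^2}\Big)\log T+A\Big),\qquad U(T)=O\Big(\frac N{\Delta^2}\log T+A\Big).$$

*Proof.* The first three groups of rounds are bounded as in Theorem 1. For the fourth, apply Lemma 2. By Lemma 6, the estimate has the same stable matchings as $\mu$, and its gaps are within a factor of $2$ of those of $\mu$. ∎

**Remark 1 (Comparison with (1)).** We have $N\le1/\beta$ and $\Lambda=O(N/\beta^2)$. Thus $A$ is polynomial in $1/\beta$, and $A=O(2^{l_1})$. If $\log\log T\ge\beta^{-2}$, then $\Lambda\log T=O(N\log T\log\log T)$. Otherwise $\Lambda\log T\le\Lambda e^{1/\beta^2}=O(2^{l_1})$. So the bound of Theorem 1 is at most $O(1/N)$ times (1), for every profile and horizon.

**Remark 2 (Dependent rewards).** Within a round, we use only that the noise vector satisfies $\mathbb Ee^{\langle\theta,\xi\rangle}\le e^{|\theta|^2/2}$. Under arbitrary dependence within a round, Hölder's inequality gives this property for the average of $2N$ repetitions of the round. The upper bounds then hold with an extra factor $O(N)$, and by Remark 1 they still imply (1). Defining subgaussian noise through tail bounds changes only absolute constants.

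**Remark 3 (Unknown horizon).** The proofs of the logarithmic bounds apply to every prefix of a run. Restart the algorithm with horizons $2^{2^j}$, $j=0,1,\dots$. The logarithms of the horizons used sum to $O(\log T)$, and $A\ln\ln T\le\ln T+A\ln A$. These bounds therefore hold without knowledge of $T$, with $A\log A$ in place of $A$.

## 4 Lower Bounds

An algorithm could obtain small regret by ignoring stability altogether. We therefore consider algorithms that do learn the target, as ours and that of Hosseini and Zhang do. In this section, rewards are independent Gaussians of variance one.

**Definition 2 (Consistency).** An algorithm is *consistent* if $M(T)=o(T^\alpha)$ for every $\alpha>0$ and every regular profile.

The next lemma is the usual change-of-measure bound. Its proof is in Appendix A.

**Lemma 8.** *Let $\mu,\lambda$ be regular with $m^*(\mu)\ne m^*(\lambda)$. Let $n_e$ be the expected number of rounds in which a consistent algorithm matches $e$ under $\mu$. Then*
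$$\sum_en_e|\lambda_e-\mu_e|^2\ge(2-o(1))\ln T .$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $0<\Delta\le1/(16N)$ and $0<\delta\le1$. For each inequality below there is a regular profile, with gaps at least $\Delta$ and $\delta$, on which every consistent algorithm satisfies it:*
$$\liminf_{T\to\infty}\frac{Reg(T)}{\ln T}\ge c\Big(\frac N{\Delta^2}+\frac{N^2}\delta\Big),$$
$$\liminf_{T\to\infty}\frac{M(T)}{\ln T}\ge c\Big(\frac N{\Delta^2}+\frac{N^2}{\delta^2}\Big),\qquad \liminf_{T\to\infty}\frac{U(T)}{\ln T}\ge\frac{cN}{\Delta^2},$$
*and, provided that $\delta\le N^{-4}$,*
$$\liminf_{T\to\infty}\frac{Reg^+(T)}{\ln T}\ge c\Big(\frac{N^2}{\Delta^2}+\frac{N^2}\delta\Big).$$

*Proof.* It suffices to obtain the larger summand in each inequality. We use three markets. Pairs whose utilities are not specified are called *low*. Each participant gives its low pairs distinct values in $\{0,\Delta,\dots,(N-1)\Delta\}$, so a low pair has welfare at most $1/8$.

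**Market I: the term $N/\Delta^2$.** Give every pair $(a_i,b_i)$ utilities $(3/4,3/4)$. For $i<N$, give $e_i=(a_i,b_N)$ utilities $(3/4-\Delta,\ 3/4+i\Delta)$.

For $i<N$, the participants $a_i$ and $b_i$ rank each other first. So the diagonal is the only stable matching. A matching contains at most one $e_i$. If it contains one, then $a_N$ is in a low pair, and the matching loses at least $3/2-1/8-1/16>1$. All other matchings have nonnegative loss. Thus each of $Reg$, $M$ and $U$ is at least $\sum_in_{e_i}$.

Fix $i<N$ and raise the agent's utility on $e_i$ by $2\Delta$. The pairs $(a_j,b_j)$ with $j\notin\{i,N\}$ are still forced. Among the other four participants, $a_i$ and $b_N$ prefer each other. The new profile therefore has a unique stable matching, and it contains $e_i$. Lemma 8 gives $n_{e_i}\ge(1-o(1))\ln T/(2\Delta^2)$. Summing over $i$ gives the required term.

**Market II: the terms in $\delta$.** If $\delta>N\Delta/2$, then $N^2/\delta\le N^2/\delta^2\le4/\Delta^2$, and Market I suffices. So assume $\delta\le N\Delta/2$.

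Take indices modulo $N$. For $0\le k<N$, give $(a_i,b_{i+k})$ utilities $(1/2-2k\Delta,\ 1/2+2k\Delta)$. Add $\delta/N$ to the agent's utility when $k=0$. Each matching $m_k=\{(a_i,b_{i+k})\}_i$ is stable, since agents prefer smaller shifts and arms prefer larger ones. Relative to $m_0$, any matching loses $\delta/N$ for each of its pairs outside $m_0$.

If a stable matching contains $(a_i,b_i)$, then $b_i$ has its last choice. The agent $a_{i-1}$ ranks $b_i$ second, so it must have its first choice $b_{i-1}$. By induction, the matching is $m_0$. Hence $m^*=m_0$, and every other stable matching loses exactly $\delta$.

For $k\ne0$, add $2\delta/N\le\Delta$ to the agent's utility on every pair of $m_k$. The rankings are unchanged, and $m_k$ becomes the unique optimum. By Lemma 8,
$$\sum_{e\in m_k}n_e\ge(1-o(1))\frac{N^2\ln T}{2\delta^2}.$$
Sum over $k\ne0$. Multiplying by $\delta/N$ gives the term $N^2/\delta$ for $Reg$ and $Reg^+$. Dividing by $N$ instead gives the term $N^2/\delta^2$ for $M$.

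**Market III: the term $N^2/\Delta^2$.** For $N\le3$, Market I suffices. Otherwise let $n$ be the largest power of two with $2n\le N$. We couple two copies of the recursive preference pattern of Irving and Leather (1986).

Take agents $a_i,a_i'$ and arms $b_j,b_j'$ for $0\le i,j<n$. The *level* of a pair with indices $i,j$ is their bitwise exclusive-or $d=i\oplus j$. Let $\eta=1/(8n^2)$, and choose an irrational $\zeta\in(1/(2n^2),1/n^2)$. Assign utilities as follows.

| Pair | Agent's utility | Arm's utility |
|---|---|---|
| $(a_i,b_j)$ | $\frac12-4d\Delta$ | $\frac12+4d\Delta+d\eta$ |
| $(a_i',b_j')$ | $\frac12-4d\Delta-d(1+\zeta)\eta$ | $\frac12+4d\Delta$ |
| cross pair $(a_i,b_j')$ | $\frac12-(4d+3)\Delta$ | $\frac12+(4d+3)\Delta$ |

Pair off the remaining participants with utilities $(1/2,1/2)$. All specified utilities lie in $[1/4,3/4]$, and all preference gaps are at least $\Delta$. Let $m_0$ give every agent its first choice. It is stable and has welfare $N$.

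A matching with $k\ge1$ low pairs loses at least $7k/8-n^2\eta\ge3k/4$ relative to $m_0$. Every cross pair displaces a primed agent into a low pair, so a matching has at least as many low pairs as cross pairs. A matching without low pairs has welfare
$$N+\eta\big(\rho-(1+\zeta)\rho'\big),\tag{5}$$
where $\rho$ and $\rho'$ are the total levels in the two copies.

In such a matching, a cross pair $(a_i,b'_j)$ of level $d$ blocks exactly when $a_i$ is matched above level $d$ and $b_j'$ is matched at level at most $d$. Apply this with $b'_j$ the partner of $a'_i$. It shows that stability forces the level of $a_i$ to be at most that of $a_i'$, and so $\rho\le\rho'$. Every stable matching other than $m_0$ therefore loses at least $\zeta\eta\ge N^{-4}\geq\delta$. Hence $m^*=m_0$, and
$$Reg^+(T)\ge\tfrac34\sum_{e\text{ cross}}n_e .\tag{6}$$

Fix $0\le d\le n-2$ and an unordered pair of indices $\{i,i'\}$ with $i\oplus i'=d\oplus(d+1)$. There are $n(n-1)/2$ such choices. Match both copies at level $d$, and then exchange the partners of $a_i$ and $a_{i'}$. These two agents move to level $d+1$. By (5), the resulting matching $m$ has welfare $N+\eta(2-\zeta nd)>N$.

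No pair inside a copy blocks $m$, because its level would have to lie strictly between two levels used in that copy. The only blocking pairs are the cross pairs of level $d$ at $a_i$ and $a_{i'}$. Obtain $\lambda$ by lowering the agent's utility on these two pairs by $2\Delta$. Preferences remain strict and $m$ becomes stable, so $m_0$ is no longer optimal.

The profile $\lambda$ is regular. Its optimal stable matchings have welfare above $N$, so they have no low pairs and obey (5). If there were two of them, their join and meet would both be optimal by (2). These have different values of $\rho+\rho'$. But $\zeta$ is irrational, so (5) determines both $\rho$ and $\rho'$, a contradiction.

By Lemma 8, the two cross pairs have total expected count at least $(1-o(1))\ln T/(2\Delta^2)$. Different choices of $d$ and $\{i,i'\}$ use disjoint sets of cross pairs. Since $n>N/4$ and $n\ge2$, (6) gives the term $N^2/\Delta^2$. ∎

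## 5 Concluding Remarks

Among consistent algorithms, the worst-case coefficient of $\log T$ in the utilitarian regret is $\Theta(N/\Delta^2+N^2/\delta)$, and it can be attained in polynomial time. When stability is almost free, the nearly efficient rivals of the target admit a cheap blocking cover. When it is not, efficient unstable matchings can offset the cost of exploration. Market III shows that such offsetting is necessary in general.

Three questions remain. The additive term $A$ is polynomial, but we do not claim that it is optimal. Theorems 1 and 2 use different plans, and we do not know whether one algorithm can attain the optimal coefficients for $Reg$ and $M$ together. Finally, Lemma 4 relies on the additivity of welfare, so a tight bound for the Rawlsian objective would need a different argument.

## A Additional Proofs

### A.1 Proof of Lemma 1

Put $\kappa=h^2/128$ and $\pi(m)=h(G_{\mathcal F}(m)+h)/128\ge\kappa$. Start with an empty list $W$, and let $z_e$ count its members that contain $e$. Apply the following moves while either is possible:

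- Add $m\in\mathcal F$ if $\sum_{e\in m}1/(z_e+1)>2\pi(m)$.
- Delete a member $m$ if $\sum_{e\in m}1/z_e<\pi(m)$.

Consider the potential
$$\Phi=\sum_e\sum_{j=1}^{z_e}\frac1j-\sum_{m\in W}\pi(m).$$
It starts at zero. An addition raises it by more than $\kappa$, and a deletion does not lower it. Moreover, $\Phi\le2N^2\sqrt{|W|}-\kappa|W|\le N^4/\kappa$. There are no more deletions than additions, so the process stops within $2N^4/\kappa^2$ moves.

At the end no deletion is possible, so
$$\sum_{m\in W}\pi(m)\le\sum_{m\in W}\sum_{e\in m}\frac1{z_e}\le N^2 .$$
This gives both bounds on the list. No addition is possible either, and $r_e\ge z_e+1$. For $m\in\mathcal F$, the Cauchy–Schwarz inequality therefore yields
$$|R_\lambda(m)-R_\nu(m)|\le\Big(\sum_{e\in m}\frac2{r_e}\Big)^{1/2}\|\lambda-\nu\|_\Pi<2\sqrt{\pi(m)}\le\tfrac14\max\{G_{\mathcal F}(m),h\}.\qquad∎$$

### A.2 Proof of Lemma 7

Some exploration mean has error above $\epsilon_k/2$ with probability at most $4N^2e^{-n_k\epsilon_k^2/8}\le p_k$. Clipping to $[0,1]$ does not increase an error, and rounding adds at most $\epsilon_k/2$. This proves the first claim.

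For the second, condition on the past, so that $\Pi$ is fixed. The vector $Z=(\sqrt{Lr_e}\,(\bar\mu_e-\mu_e))_e\in\mathbb R^{2N^2}$ satisfies $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{|\theta|^2/2}$. If $X$ is an independent standard Gaussian vector of the same dimension, then
$$\mathbb Ee^{|Z|^2/4}=\mathbb Ee^{\langle X,Z\rangle/\sqrt2}\le\mathbb Ee^{|X|^2/4}=2^{N^2}.$$
Since $|Z|^2=L\|\bar\mu-\mu\|_\Pi^2$, Markov's inequality bounds the required probability by $2^{N^2}e^{-L/36}\le T^{-2}$. ∎

### A.3 Proof of Lemma 8

The relative entropy between the laws of the history under $\mu$ and $\lambda$ is $D=\frac12\sum_en_e|\lambda_e-\mu_e|^2$. Let $E$ be the event that $m^*(\mu)$ is played in at least $T/2$ rounds. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) and Markov's inequality give
$$\tfrac12e^{-D}\le\Pr\nolimits_\mu(E^c)+\Pr\nolimits_\lambda(E)\le\frac{2\big(M_\mu(T)+M_\lambda(T)\big)}T\le T^{-1+o(1)}.$$
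Taking logarithms proves the lemma. ∎

## B Computing the Plans

**Parameters and welfare lists.** Linear optimization over $\mathcal M$ finds $m^*$. Repeating it with a large penalty on each pair of $m^*$ in turn decides uniqueness and finds $\delta$. Assignment problems give $R^\circ$, the set $H$, and the matchings in part 2 of Lemma 5. Each search for an addition in Appendix A.1 is one linear optimization over $\mathcal F$, and the number of moves is polynomial in $N$ and $1/h$.

**The blocking cover.** Write the program in Step 4 of Lemma 4 in terms of the matrix $y\ge0$. Its row and column sums have a common value $\sigma\le N^2$, and its objective is
$$\sigma R^\circ-\sum_{(a,b)}y_{(a,b)}(\nu_{a,b}+\nu_{b,a}).$$
To find a violated constraint, we minimize $y(B(m))+G(m)/\delta$ over $\mathcal L^+\cup\mathcal L^-$. This function is submodular on $\mathcal L$, by (2) and (3).

The lattice $\mathcal L$ is represented by the closed sets of its rotation poset, which can be built in polynomial time (Gusfield and Irving, 1989). Fix an agent $a$. The members of $\mathcal L^+$ that change its partner correspond to the closed sets containing the rotations of $m^*$ and the next rotation that moves $a$, if there is one. This family is closed under union and intersection, so a submodular function can be minimized over it in polynomial time (Grötschel et al., 1988).

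Doing this for every agent, and symmetrically for $\mathcal L^-$, gives a separation oracle. The ellipsoid method then solves the program, and a Birkhoff decomposition recovers the weights $x$.

**Total time.** In epoch $k$, each entry of $\nu$ has $O(k+\log N)$ bits. A plan is built only when $\Lambda(\nu)\le2^k$, so planning takes time polynomial in $N$ and $2^k$. It follows an exploration phase of at least $4^k$ rounds, so $4^k\le T$. The total running time is therefore polynomial in $N$ and $T$.
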